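# Quantum Representation Learning without Kernel Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Liu, Tacchino, Glick, Jiang and Mezzacapo on quantum neural tangent kernels describes the training of a variational circuit one order beyond the frozen limit. It gives the training error at each step, and the trained prediction in terms of a meta-kernel and two algorithm projectors. We give a short, elementary proof of both formulas. Once the kernel predictor is subtracted from the output, the prediction formula follows from three Taylor expansions in parameter space, and no evolution equation for the kernel is needed. The projectors are triangular parts of one double sum. The proof applies to the untruncated circuit and bounds the remainders uniformly in time.

## I. Introduction

A variational quantum circuit depends non-linearly on its angles, so its training can rarely be solved exactly. When the angles move little, one can linearize the model, and gradient descent is then governed by a fixed matrix, the neural tangent kernel [1–3]. Rigorous results of this kind for quantum circuits are given in [4, 5]. A fixed kernel learns no features, so representation learning begins at the next order.

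For classical networks, that order was studied through a hierarchy of evolution equations in [6, 7]. Roberts, Yaida and Hanin [8] expressed the trained prediction through a meta-kernel and algorithm projectors. Liu et al. [9] carried this calculation over to the quantum neural tangent kernel (QNTK), where the next order is called the dQNTK order. Their main result is Theorem 4 of [9], together with its prediction formula, Eq. (41).

The derivation in [8, 9] sets up and integrates an evolution equation for the kernel. It builds a damping force from the solution, solves a driven equation for the output at a general input, and sums the force using a rank-four inverting tensor. The discarded terms are not estimated. A related rigorous calculation [10] finds the second derivative of the limit map of gradient flow. It concerns continuous time and relies on a separate theorem that this map is smooth.

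In this paper we work with the displacement of the angles. Subtracting the kernel predictor from a test output leaves a function whose gradient is orthogonal to all training gradients. This function changes only at second order, so the *frozen* solution suffices to compute its change. The subtraction is already visible in the final formulas of [8, 9]. Making it at the start removes the kernel evolution, the damping force, the driven test output and the tensor inversion.

The tools are standard. Averaging the Jacobian over a step is used, for instance, in [11], and the induction that keeps the angles near their starting point is the usual lazy-training argument [2, 3]. Our double sum is a discrete second-order Chen–Fliess term [12], and iterated integrals of the residual also appear in [6]. We prove everything that we use.

Section II states the main theorems. Section III adds the large-width theorem of [9] for completeness, and Section IV gives an example. The proofs are in the Supplementary Material (SM).

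## II. Theory of learning

### A. Model and kernels

The circuit and its outputs are

$$
U(\theta)=\prod_{\ell=1}^L W_\ell\, e^{i\theta_\ell X_\ell},\qquad
z_{\bar a}=\langle\phi(\mathbf x)|U^\dagger O_iU|\phi(\mathbf x)\rangle,\qquad \bar a=(\mathbf x,i).
$$

The $W_\ell$ are unitary matrices, and the $X_\ell$ and $O_i$ are Hermitian matrices. A barred index refers to an arbitrary input. Unbarred indices $a,b,c,d$ run over the finitely many training pairs and are summed when repeated. The training error is $\varepsilon_a=z_a-y_a$.

As in [9], we write $\theta=\theta^*+\delta\varphi$ and apply gradient descent in $\varphi$ to the loss $\frac12\|\varepsilon\|^2$:

$$
\varphi(t+1)=\varphi(t)-\eta\,\varepsilon_a(t)\,\nabla z_a(\varphi(t)).\tag{1}
$$

**Definition 1 (Kernels at the reference angles).** For a function $f$ of $\varphi$, let $g_f$ be its gradient and $H_f(\cdot,\cdot)$ its Hessian at $\varphi=0$. A subscript $a$ or $\bar a$ stands for the corresponding output. The frozen QNTK, its initial correction and the meta-kernel are

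$$
K_{fa}=g_f\cdot g_a,\qquad
K^\Delta_{fa}=H_f(\varphi(0),g_a)+H_a(\varphi(0),g_f),\qquad
\mu_{ff'f''}=H_f(g_{f'},g_{f''}).
$$

Without subscripts, $K$ and $K^\Delta$ are the matrices on the training set.

SM I recovers the commutator expressions of [9] for these kernels.

### B. The lazy regime

We use Euclidean and operator norms, and put

$$
A=1-\eta K,\qquad r=\delta\|\varphi(0)\|,\qquad E=\|\varepsilon(0)\|,\qquad \tau=\eta\delta^2t .
$$

Statements about $t=\infty$ need the following conditions.

**Definition 2 (Stable lazy regime).** Fix $\lambda>0$. Training is stable and lazy if

$$
\|A\|\le 1-2\lambda\eta\delta^2,\qquad r+E\le c_0 .
$$

The constant $c_0\in(0,1]$ depends only on the model and $\lambda$, and is chosen in SM II.

This makes the regime of [9] explicit. There $K$ is inverted, and $\varphi$ stays bounded as $\delta\to0$. Invertibility gives the first inequality for small $\delta$, with $2\lambda$ the least eigenvalue of $K/\delta^2$. A bounded trajectory that fits the labels has $r,E=O(\delta)$, which gives the second.

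In bounds written in terms of $r$, $E$ and $\tau$, the implied constants depend only on the circuit, the observables, the number of training pairs and, where it occurs, $\lambda$. They do not depend on $t$, $\eta$, $\delta$, $\varphi(0)$ or the labels.

### C. Representation learning at the dQNTK order

The first statement is Theorem 4 of [9], with a bound on its remainder.

**Theorem 1 (Training error at the dQNTK order).** *Write $\varepsilon=\varepsilon^F+\varepsilon^I+R$, where the free and interacting parts are*

$$
\varepsilon^F(t)=A^t\varepsilon(0),\qquad
\varepsilon^I(t)=-\eta\sum_{s=0}^{t-1}A^{t-1-s}K^\Delta A^s\varepsilon(0).
$$

*Then $\|\varepsilon^I(t)\|\le\eta t\|A\|^{t-1}\|K^\Delta\|\,\|\varepsilon(0)\|$ for $t\ge1$, and the following hold.*

*(a) For any $K$ and any labels, if $r\le1$ and $\tau\le1$, then*

$$
R(t)=O\big(\tau E(r^2+\tau E)\big).
$$

*In particular, $R(t)=O(\delta^4)$ for fixed $t$, $\eta$, $\varphi(0)$ and labels. Thus $\varepsilon=\varepsilon^F+\varepsilon^I$ through the dQNTK order $\delta^3$.*

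*(b) In the stable lazy regime, for all $t$,*

$$
\|\varepsilon(t)\|\le e^{-\lambda\tau}E,\qquad
R(t)=O\big((\tau+\tau^2)e^{-\lambda\tau}E(r^2+E)\big).
$$

With a single output, $\varepsilon^I(t)=-\eta tA^{t-1}K^\Delta\varepsilon(0)$, which is the formula of [9] for optimization.

We next consider a general input.

**Definition 3 (Contracted algorithm projectors).** Let

$$
u=K^{-1}\varepsilon(0),\qquad P=\eta\sum_{t\ge0}\varepsilon^F(t)\varepsilon^F(t)^{T},
$$

$$
Z_A=uu^T-PK^{-1},\qquad Z_B=Z_A+\tfrac\eta2P .
$$

These are the projectors in Eq. (42) of [9], contracted with two copies of $\varepsilon(0)$. Indeed, $P^{ab}=X_\parallel^{abcd}\varepsilon_c(0)\varepsilon_d(0)$ with

$$
X_\parallel=\eta\sum_{t\ge0}A^t\otimes A^t=(K\otimes1+1\otimes K-\eta K\otimes K)^{-1}.
$$

This is the tensor defined by Eq. (44) of [9]. The series printed in Eq. (43) there lacks the factor $\eta$.

**Theorem 2 (Trained prediction at the dQNTK order).** *In the stable lazy regime, the angles converge and $\varepsilon(\infty)=0$. For any $\bar a$, define the function*

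$$
w=z_{\bar a}-K_{\bar ac}(K^{-1})_{cd}\,z_d .\tag{2}
$$

*Then*

$$
z_{\bar a}(\infty)=z_{\bar a}(0)-K_{\bar aa}u_a+\mu_{awb}Z_A^{ab}+\mu_{wab}Z_B^{ab}
-K^\Delta_{wa}u_a+O\big(E(r+E)^2\big).\tag{3}
$$

*Moreover, $\mu_{wab}Z_B^{ab}=\frac12\mu_{wab}u_au_b$.*

By linearity,

$$
\mu_{awb}=\mu_{a\bar ab}-K_{\bar ac}(K^{-1})_{cd}\,\mu_{adb},\qquad
\mu_{wab}=\mu_{\bar aab}-K_{\bar ac}(K^{-1})_{cd}\,\mu_{dab}.
$$

These are the two brackets in Eq. (41) of [9], so the first four terms on the right of (3) are exactly that formula.

If the reference angles are the initial angles, then $r=0$ and $K^\Delta=0$, and Eq. (41) holds with error $O(E^3)$. For other reference angles the term $-K^\Delta_{wa}u_a$ must be kept. It is absent from [9], and Section IV shows that it is necessary. In either case the error in (3) is $O(\delta^3)$ when $r,E=O(\delta)$, while the meta-kernel terms are of second order in $\delta$.

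Theorems 1 and 2 are proved in SM II and SM III.

## III. Hybrid networks at large width

In a hybrid layer, $n$ quantum expectation values $z^Q_{\alpha k}$ for the input $\alpha$ are combined into preactivations

$$
z^C_{\alpha j}=\sum_{k=1}^nW_{jk}z^Q_{\alpha k}+b_j .
$$

The weights and biases are independent centered Gaussians with variances $C_W/n$ and $C_b$. They are independent of the random variables $z^Q$.

**Theorem 3 (Four-point function at large width; Theorem 5 of [9]).** *Suppose that, uniformly in all indices,*

$$
\operatorname{Cov}\big(z^Q_{\alpha_1k}z^Q_{\alpha_2k},\;z^Q_{\alpha_3k'}z^Q_{\alpha_4k'}\big)=O(1)\,\delta_{kk'} .
$$

*Then every connected four-point function of $z^C$ is $O(1/n)$.*

The hypothesis is the orthogonality condition of [9], as defined in Eqs. (201)–(202) of its supplement. The proof in SM IV is the known conditioning argument (see [13]), and we claim no novelty for it.

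## IV. A solvable example

Take one qubit with $U=e^{-i\theta\sigma_y/2}$ and $O=\sigma_x$. The training state $|0\rangle$ has output $\sin\theta$, and the test state $|+\rangle$ has output $\cos\theta$. Let the label be $0$, and take $\theta^*=0$, $\delta=1$, $0<\eta\le1$ and a small initial angle $r>0$.

The iteration $\theta\mapsto\theta-\eta\sin\theta\cos\theta$ decreases to $0$. The test output therefore changes by $1-\cos r=r^2/2+O(r^4)$.

Here $K=1$, $w=\cos\theta$, $g_w=0$, $H_w=-1$ and $u=\sin r$. Also $P=u^2/(2-\eta)$, so $Z_B=u^2/2$. Equation (3) predicts the change

$$
-\tfrac12\sin^2r+r\sin r=r^2/2+O(r^4),
$$

as it should. Without the $K^\Delta$ term the answer would have the wrong sign. Without the factor $\eta$ in $P$ it would depend on $\eta$, although the endpoint does not.

Some smallness assumption on $E$ is also necessary. With the label $2$ we still have $K=1$, but the error can never vanish.

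## V. Conclusions and open problems

The dQNTK prediction formula is Taylor's formula evaluated along the frozen trajectory. Of its two meta-kernel terms, only the one containing $Z_A$ depends on the learning rate. Two questions lie outside the argument.

- Our constants depend on the circuit. It would be useful to find ansätze for which the remainder in (3) stays below the meta-kernel terms as the number of qubits grows.
- If a label is an extreme eigenvalue of its observable, the kernel is singular at every exact fit. Theorem 1(a) still applies, but the late-time behavior is different [14, 15]. One can ask what replaces (3) in this case.

---

# Supplementary Material

## I. Details on the kernels

**Commutator form.** This paragraph only matches our notation with [9]. Absorb $e^{i\theta^*_\ell X_\ell}$ into $W_\ell$, and set

$$
V_\ell=W_{\ell+1}\cdots W_L,\qquad Y_\ell=V_\ell^\dagger X_\ell V_\ell,\qquad \tilde O_i=V_0^\dagger O_iV_0 .
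$$

Then $U=V_0\prod_\ell e^{i\delta\varphi_\ell Y_\ell}$. Differentiating at $\varphi=0$ gives $g_{\bar a}=-i\delta\,\Theta^{\bar a}$ and $H_{\bar a}=-\delta^2G^{\bar a}$, where

$$
\Theta^{\bar a}_\ell=\langle[Y_\ell,\tilde O_i]\rangle,\qquad
G^{\bar a}_{\ell m}=G^{\bar a}_{m\ell}=\langle[Y_\ell,[Y_m,\tilde O_i]]\rangle\quad(\ell\ge m),
$$

with expectations taken in $|\phi(\mathbf x)\rangle$. Definition 1 becomes

$$
K^\Delta_{ab}=i\delta^3\sum_{\ell,m}\varphi_m(0)\big(G^a_{m\ell}\Theta^b_\ell+G^b_{m\ell}\Theta^a_\ell\big),\qquad
\mu_{\bar a\bar b\bar c}=\delta^4\sum_{\ell,m}G^{\bar a}_{\ell m}\Theta^{\bar b}_\ell\Theta^{\bar c}_m ,
$$

which are Eqs. (39) and (45) of [9].

**Removing $\delta$.** Replace $(\varphi,\eta,\delta)$ by $(\delta\varphi,\eta\delta^2,1)$. This preserves $\theta(t)$, $r$, $E$ and $\tau$. It multiplies $K$ and $K^\Delta$ by $\delta^{-2}$, $\mu$ by $\delta^{-4}$, $u$ by $\delta^2$, and $Z_A$ and $Z_B$ by $\delta^4$. Every term in Theorems 1 and 2 is unchanged, so we set $\delta=1$ from now on.

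**Smoothness.** By the product rule, each $k$-th partial derivative of $z_{\bar a}$ is bounded everywhere by $(2\max_\ell\|X_\ell\|)^k\|O_i\|$. These bounds for $k\le3$ are all that we use about the circuit.

## II. Details on the training error

*Proof of Theorem 1.* The bound on $\varepsilon^I$ is the triangle inequality.

Let $J(\varphi)$ be the Jacobian of $\varepsilon$, and let $\bar J_s$ be its average over the segment from $\varphi(s)$ to $\varphi(s+1)$. By (1), we have exactly

$$
\varepsilon(s+1)=(1-\eta\mathcal K_s)\,\varepsilon(s),\qquad \mathcal K_s=\bar J_s\,J(\varphi(s))^T .\tag{S1}
$$

Put $\Lambda_t=\eta\sum_{s<t}\|\varepsilon(s)\|$. The first $t$ steps stay within $O(\Lambda_t)$ of $\varphi(0)$. At $\varphi(0)$, Taylor's formula gives $JJ^T=K+K^\Delta+O(r^2)$. Hence

$$
\mathcal K_s=K+K^\Delta+O(r^2+\Lambda_t)\quad(s<t),\qquad K^\Delta=O(r).\tag{S2}
$$

In each case we find $\rho\ge\frac12$ that bounds $\|A\|$ and every $\|1-\eta\mathcal K_s\|$. Then $\|\varepsilon(s)\|\le\rho^sE$.

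- In case (a), take $\rho=1+\eta\sup\|J\|^2$. For $\tau\le1$ this gives $\rho^t=O(1)$ and $\Lambda_t=O(\tau E)$.
- In case (b), take $\rho=1-\lambda\eta$. It is at least $\frac12$ because $1-2\lambda\eta\ge\|A\|\ge0$. Suppose inductively that $\|1-\eta\mathcal K_s\|\le\rho$ for $s<t$. Then $\Lambda_{t+1}\le\eta E/(1-\rho)=E/\lambda$, so (S2) gives $\mathcal K_t-K=O(r+E)$. Choose $c_0$, independently of $t$, so that this has norm at most $\lambda$. Then $\|1-\eta\mathcal K_t\|\le\|A\|+\eta\lambda\le\rho$, which closes the induction. For all $t$ we have $\rho^t\le e^{-\lambda\tau}$ and $\Lambda_t\le E/\lambda$.

Telescoping $A^{t-s}\varepsilon(s)$ in $s$ with (S1) gives

$$
\varepsilon(t)-\varepsilon^F(t)=-\eta\sum_{s<t}A^{t-1-s}(\mathcal K_s-K)\,\varepsilon(s)
=O\big(\tau\rho^tE(r+\Lambda_t)\big).\tag{S3}
$$

Subtracting $\varepsilon^I(t)$ leaves

$$
R(t)=-\eta\sum_{s<t}A^{t-1-s}\Big[(\mathcal K_s-K-K^\Delta)\,\varepsilon(s)+K^\Delta\big(\varepsilon(s)-\varepsilon^F(s)\big)\Big].
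$$

Apply (S2) to the first term and (S3) to the second. Since $r\le1$, we get

$$
R(t)=O\big((\tau+\tau^2)\rho^tE(r^2+\Lambda_t)\big).
$$

The bounds on $\rho^t$ and $\Lambda_t$ in the two cases give (a) and (b). ∎

## III. Details on the trained prediction

### A. Three Taylor expansions

The following lemma holds however the step coefficients are chosen.

**Lemma 1.** *Let $\varphi(t+1)=\varphi(t)-v_a(t)\nabla z_a(\varphi(t))$, with $\Lambda=\sum_t\|v(t)\|<\infty$. Let $w$ have derivatives of orders one to three bounded by $O(1)$, and suppose that $g_w\cdot g_a=0$ for all $a$. Put*

$$
p=\sum_tv(t),\qquad S=\sum_{0\le s<t<\infty}v(t)v(s)^T,\qquad \sigma=r+\Lambda .
$$

*Then $\varphi(t)$ converges, and*

$$
w(\varphi(\infty))-w(\varphi(0))=-K^\Delta_{wa}p_a+\mu_{awb}S_{ab}+\tfrac12\mu_{wab}\,p_ap_b+O(\Lambda\sigma^2).\tag{S4}
$$

*Proof.* The path has length $O(\Lambda)$, so it converges and stays within $O(\sigma)$ of the origin. Let $D=\varphi(\infty)-\varphi(0)$. Expanding $\nabla w$ along the segment between the endpoints gives

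$$
w(\varphi(\infty))-w(\varphi(0))=g_w\cdot D+H_w\big(\varphi(0)+\tfrac12D,\,D\big)+O(\Lambda\sigma^2).\tag{S5}
$$

Next expand $\nabla z_a$ to first order in each step. Its constant term is orthogonal to $g_w$, so

$$
g_w\cdot D=-\sum_tv_a(t)\,H_a\big(g_w,\varphi(t)\big)+O(\Lambda\sigma^2).\tag{S6}
$$

Finally, expanding $\nabla z_b$ to zeroth order gives

$$
\varphi(t)=\varphi(0)-\sum_{s<t}v_b(s)\,g_b+O(\Lambda\sigma),\qquad D=-p_bg_b+O(\Lambda\sigma).
$$

Insert these into the Hessians. Up to $O(\Lambda\sigma^2)$, the right side of (S6) becomes

$$
-p_aH_a(g_w,\varphi(0))+\mu_{awb}S_{ab},
$$

and the Hessian term in (S5) becomes

$$
-p_aH_w(\varphi(0),g_a)+\tfrac12\mu_{wab}\,p_ap_b .
$$

Adding them gives (S4). ∎

### B. The algorithm projectors

*Proof of Theorem 2.* Stability implies $K\ge2\lambda$, so the function $w$ in (2) has derivatives bounded by $O(1)$. By construction, $g_w\cdot g_a=0$.

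Apply Lemma 1 with $v=\eta\varepsilon$. By SM II, $\Lambda\le E/\lambda$ and $\varepsilon(\infty)=0$. Each training output $z_d$ therefore changes by $-\varepsilon_d(0)$, and the left side of (S4) equals

$$
z_{\bar a}(\infty)-z_{\bar a}(0)+K_{\bar aa}u_a .
$$

On the right side, replace $v$ by $v^F=\eta\varepsilon^F$. Both sequences have sum of norms at most $E/\lambda$. By (S3) and $\eta^2\sum_tt\rho^t\le\lambda^{-2}$,

$$
\sum_t\|v(t)-v^F(t)\|=O\big(E(r+E)\big).
$$

Thus $p$ changes by $O(E(r+E))$, while $S$ and $pp^T$ change by $O(E^2(r+E))$. Since $K^\Delta_{wa}=O(r)$, the total cost is $O(E(r+E)^2)$.

The sums for $v^F$ telescope, because $v^F(s)=K^{-1}\big(\varepsilon^F(s)-\varepsilon^F(s+1)\big)$. They are

$$
p^F=u,\qquad
S^F=\eta\sum_t\varepsilon^F(t)\big(u-K^{-1}\varepsilon^F(t)\big)^T=uu^T-PK^{-1}=Z_A .
$$

Finally, split $uu^T=\sum_{s,t}v^F(t)v^F(s)^T$ into the parts $s<t$, $s>t$ and $s=t$:

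$$
uu^T=Z_A+Z_A^T+\eta P=Z_B+Z_B^T .
$$

As $\mu_{wab}$ is symmetric in $a$ and $b$, this gives $\frac12\mu_{wab}u_au_b=\mu_{wab}Z_B^{ab}$. Equation (S4) is now (3). ∎

## IV. Details on the large-width limit

*Proof of Theorem 3.* Conditionally on $z^Q$, the preactivations are centered and jointly Gaussian. Their covariance is $\delta_{jj'}\Sigma_{\alpha\alpha'}$, where

$$
\Sigma_{\alpha\alpha'}=C_b+\frac{C_W}{n}\sum_kz^Q_{\alpha k}z^Q_{\alpha'k}.
$$

The fourth moment of centered jointly Gaussian variables is the sum, over the three pairings, of the products of covariances. Average this identity over $z^Q$ and subtract the products of the unconditional two-point functions. The connected four-point function is

$$
\delta_{j_1j_2}\delta_{j_3j_4}\operatorname{Cov}(\Sigma_{\alpha_1\alpha_2},\Sigma_{\alpha_3\alpha_4})+\text{the two other pairings}.
$$

By hypothesis, each covariance equals $(C_W/n)^2\sum_{k,k'}O(1)\,\delta_{kk'}=O(1/n)$. ∎
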